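# Differential LPV Designs Need Not Be Realizable with Finite Incremental Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Parameter-Varying (LPV) synthesis on the differential form of a nonlinear plant is meant to produce a controller with finite incremental $\mathcal L_2$-gain. We show that such a controller need not exist. We construct a smooth, globally Lipschitz, single-input plant whose differential form is exponentially stabilized by static LPV feedback, on a convex scheduling set and without rate bounds. No causal controller achieves a finite incremental gain for this plant over disturbances of unrestricted amplitude, even if it is time-varying, infinite-dimensional and measures the disturbance. The nonlinearity can grow arbitrarily slowly, and this is sharp. If the nonlinearity is bounded, has a Lipschitz Jacobian and its argument is measured exactly, then every such design, including dynamic output feedback, yields a finite-dimensional controller with finite global incremental gain. With the same measurement, a strict design with constant quadratic storage is realized without loss of gain by a linear controller driven by the nonlinearity. Neither construction needs a steady-state trajectory or a disturbance observer.

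## I. Introduction

LPV methods make convex synthesis and frequency weighting available for nonlinear plants. However, an $\mathcal L_2$-gain bound relative to one equilibrium does not guarantee tracking or disturbance rejection [2], [3]. This has led to the use of the *incremental* gain, which compares every pair of closed-loop responses [2], [4]. The incremental gain is governed by the linearizations along trajectories, called the differential form. One is therefore led to design an LPV controller for the differential form, and then to realize it as a nonlinear controller.

Koelewijn, Tóth, Nijmeijer and Weiland [1] developed this procedure for output feedback, using the path integrals of Manchester and Slotine [5], [6]. They assume a constant quadratic storage function, and propose state- or parameter-dependent storage as the next step. Their realization contains a target trajectory, including its disturbance, as data. The estimate proved for [1, Thm. 8] compares a response with this target, and changing the target changes the controller. For a fixed controller it is thus a *universal* gain bound, which is weaker than an incremental one [6], [7].

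Later work removes the target by comparing only with equilibria [8], or searches directly over nonlinear policies [9]. Nonlinear Youla controllers can lose incremental stability under unknown disturbances [10]. These results concern particular constructions. They leave open whether a successful differential design implies that *some* controller has finite incremental gain.

We answer this question through three contributions.

1. In general the implication fails, against all causal controllers (Theorem 1). A state-dependent quadratic storage does not restore it (Corollary 1).
2. It holds for bounded nonlinearities with Lipschitz Jacobian and exactly measured argument (Theorem 2). No unbounded growth rate can replace boundedness.
3. With a constant quadratic storage, a strict dissipation inequality and the same measurement, it holds with the same gain (Theorem 3).

We know of no earlier result that excludes all causal controllers under the hypothesis of Theorem 1. The example uses a polyhedral Lyapunov function, and is related in this respect to the separation of linear and nonlinear robust feedback by Blanchini and Megretski [11]. Increasing a stretch on successively finer scales is an idea of Burago and Kleiner [12] and McMullen [13]. Theorem 2 chains copies of the path-integral controller of [1]; a path of internal plant copies also appears in [14]. Theorem 3 uses an additive controller structure, as in [2], and is a counterpart of a result of Wu and Lu [15] for scaled small-gain synthesis.

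Section II gives the definitions and Section III states the problem. Section IV contains the results, and Section V applies them to the examples of [1]. Section VI concludes. Proofs are in the appendices.

*Notation.* The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $\mathrm{col}$ stacks vectors. We write $\|w\|_T^2=\int_0^T\|w(t)\|^2dt$. The space $\mathscr L_{2e}$ consists of the signals for which this is finite for all $T$. For two solutions, $\Delta x=x-\tilde x$, and likewise for other signals. The Jacobian of $\phi$ is $D\phi$.

## II. Preliminaries

### A. Plants and incremental gain

Consider the generalized plant

$$
P:\quad\begin{aligned}
\dot x&=Ax+B_{\rm v}v+B_{\rm w}w+B_{\rm u}u, & y&=C_{\rm y}x+D_{\rm yw}w,\\
z&=C_{\rm z}x+D_{\rm zv}v+D_{\rm zw}w+D_{\rm zu}u,\quad & v&=\phi(q),\quad q=C_{\rm q}x.
\end{aligned}\tag{1}
$$

Here $w$ collects references and disturbances, $u$ is the control input, $y$ the measured output and $z$ the performance output. The map $\phi$ is continuously differentiable, has bounded Jacobian and satisfies $\phi(0)=0$. This is the synthesis form of [1], for globally bounded Jacobians, with the nonlinearity displayed.

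**Definition 1 (Optimal incremental gain).** A *control law* is any causal map $w\mapsto u$ between $\mathscr L_{2e}$ spaces. It *achieves the gain* $\gamma$ if the solutions of (1) from $x(0)=0$ satisfy

$$\|\Delta z\|_T\le\gamma\|\Delta w\|_T\qquad\text{for all }w,\tilde w\in\mathscr L_{2e},\ T\ge0.\tag{2}$$

The infimum of all achieved gains is $\gamma^*(P)\in[0,\infty]$.

Every well-posed causal feedback controller with a fixed initial state induces a control law. A lower bound on $\gamma^*(P)$ therefore holds for every controller order and every measurement structure.

### B. Differential LPV designs

Let $\mathcal P$ be a compact convex set of matrices. The *LPV model* is obtained from (1) by writing $\delta x,\delta w,\dots$ for the signals and replacing $v=\phi(q)$ with $\delta v=p(t)\delta q$, $p(t)\in\mathcal P$. It *embeds* $P$ if $D\phi(q)\in\mathcal P$ for all $q$.

**Definition 2 (Stabilizing design).** A *design* is a controller

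$$\delta\dot x_{\rm k}=A_{\rm k}(p)\delta x_{\rm k}+B_{\rm k}(p)\delta y,\qquad \delta u=C_{\rm k}(p)\delta x_{\rm k}+D_{\rm k}(p)\delta y,\tag{3}$$

whose matrices are Lipschitz on $\mathcal P$. Let $\mathcal A(p)$ be the state matrix of its interconnection with the LPV model. The design is *stabilizing* if there are $C_0,\alpha>0$ such that the transition matrix of $\mathcal A(p(\cdot))$ satisfies

$$\|\Phi_p(t,s)\|\le C_0e^{-\alpha(t-s)},\qquad t\ge s,\tag{4}$$

for every measurable $p(\cdot)$ with values in $\mathcal P$.

A stabilizing design has a finite $\mathcal L_2$-gain from $\delta w$ to $\delta z$, uniformly in $p(\cdot)$.

## III. Problem Statement

**Problem 1.** Suppose that an LPV model embeds $P$ and has a stabilizing design. Is $\gamma^*(P)$ finite? If so, can a finite gain be achieved by a controller

$$\dot x_{\rm k}=f_{\rm k}(x_{\rm k},y,q),\qquad u=h_{\rm k}(x_{\rm k},y,q)\,?\tag{5}$$

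The controller (5) measures the argument $q$ of the nonlinearity, as do the realized controllers in the examples of [1]. It receives neither $w$ nor a target trajectory.

## IV. Incremental Realization

### A. Main concept

Suppose that a design prescribes $\delta u=p_1p_2p_3\,\delta a$, where $a$ is a state, $p_i=h'(a+r_i)$, and the disturbance determines the offsets $r_i$. If $h$ contains fine triangle waves, the offsets can make the product close to $+1$ on a long interval of values of $a$. A small shift of the offsets makes it close to $-1$ on the same interval.

A controller with finite incremental gain can change $u$ only slightly in response to this shift. It must therefore depart from the design on some subinterval, for one of the two choices. We build a plant that stores the resulting amplification and feeds it back to $a$, so that the argument can be repeated on a finer scale. Bounded nonlinearities with Lipschitz Jacobian offer only a finite range of scales, and these can be handled one at a time.

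### B. A design that cannot be realized

Let $\varepsilon=10^{-3}$, and let $\mathcal S$ consist of the four vectors $\sigma\in\{-1,1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. For $\sigma\in\mathcal S$, consider

$$
\begin{aligned}
\dot a&=-\varepsilon a+\textstyle\sum_{\sigma\in\mathcal S}g(q''_\sigma)+w_{\rm a},\\
\dot b_\sigma&=-(1+\varepsilon)b_\sigma+\tfrac12\big(\textstyle\sum_{i=1}^3\sigma_ih(q_i)-u\big),\\
\dot c_\sigma&=-(1+\varepsilon)c_\sigma+b_\sigma,\\
\dot d_\sigma&=-\varepsilon d_\sigma+g(q'_\sigma),\\
\dot r&=-\varepsilon r+w_{\rm r},
\end{aligned}\tag{6}
$$

where $r=\mathrm{col}(r_i,r'_\sigma,r''_\sigma)\in\mathbb R^{11}$ and

$$q_i=a+r_i,\qquad q'_\sigma=c_\sigma-d_\sigma+r'_\sigma,\qquad q''_\sigma=d_\sigma-a+r''_\sigma .$$

Take $w=\mathrm{col}(w_{\rm a},w_{\rm r})$, $y=x$ and $z=\mathrm{col}(x,u)$. This is a plant (1) with 24 states and one control input. The scalar functions satisfy $|h'|\le1$ and $0\le g'\le1$. Accordingly, $\mathcal P$ is the box of diagonal matrices with entries $p_1,p_2,p_3\in[-1,1]$ and eight further entries in $[0,1]$.

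**Theorem 1 (Non-realizability).** *The design $\delta u=p_1p_2p_3\,\delta a$ is stabilizing for the LPV model of (6). There is an absolute constant $C$ such that the following hold.*

*(a) For every nondecreasing unbounded $\omega:\mathbb R_+\to\mathbb R_+$, this model embeds a plant with $\|\phi(q)\|\le\omega(\|q\|)$ and $\gamma^*(P)=\infty$.*

*(b) For every $\beta\ge100$, it embeds a plant with $\|\phi(q)\|\le\beta$ and*
$$2+\gamma^*(P)\ge\exp\big(\sqrt{\log\beta}/C\big).$$

*In both cases $\phi$ is smooth and $D\phi$ is $C$-Lipschitz.*

*Proof.* See Appendix A.

**Remark 1.** For these plants, the straight-line path integral of [1] does give a finite universal gain, uniformly over all targets. Its error dynamics have a state matrix that is an average of matrices $\mathcal A(p)$, and the logarithmic norm bound in Appendix A is preserved by averaging. The gap between universal and incremental performance can therefore be infinite.

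The certificate for (6) is polyhedral. The failure also occurs with the storage functions proposed for future work in [1].

**Corollary 1 (State-dependent storage).** *Each plant in Theorem 1(a) can be extended by states that affect neither $x$ nor $z$, with the following property. On a forward invariant set containing the initial state, the differential closed loop is strictly dissipative for a finite $\mathcal L_2$-gain, with storage $\delta\bar x^\top M(\bar x)\delta\bar x$. Here $\bar x$ is the extended state, $M\succ0$, and $M$ and $M^{-1}$ are bounded. No control law achieves a finite gain for the extended plant.*

*Proof.* See Appendix B.

### C. Bounded nonlinearities

**Theorem 2 (Global realization).** *Let an LPV model with a stabilizing design embed $P$. Suppose that $D\phi$ is $\kappa$-Lipschitz and that $\|\phi(q)-p_0q\|\le\beta$ for some $p_0\in\mathcal P$ and all $q$. Then there is a controller (5) of order at most $C\log(2+\beta\kappa)$ which, started at $x_{\rm k}(0)=0$, gives*

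$$\|\Delta z\|_T\le(2+\beta\kappa)^C\big(\|\Delta w\|_T+\|\Delta x(0)\|\big)\tag{7}$$

*for all disturbances, plant initial states and $T$. The constant $C$ depends only on the model and the design. For arbitrary initial states of plant and controller, solutions with the same disturbance converge to each other exponentially.*

*Proof.* See Appendix C.

The controller is explicit. It uses maps $\phi_0,\dots,\phi_N$, where $\phi_0(q)=p_0q$, $\phi_N=\phi$, and the intermediate maps are smoothed versions of $\phi$ on decreasing scales. Its states are $\xi_0,\dots,\xi_{N-1}$ and $\chi_0,\dots,\chi_N$. Put $\xi_N=0$, $y_{-1}=0$, $u_{-1}=0$ and

$$q_j=q+C_{\rm q}\xi_j,\qquad y_j=y+C_{\rm y}\xi_j .$$

For $j\ge1$, let $p_j=\int_0^1D\phi_j\big(q_{j-1}+\lambda(q_j-q_{j-1})\big)\,d\lambda$. The controller equations are

$$
\begin{aligned}
\dot\chi_j&=A_{\rm k}(p_j)\chi_j+B_{\rm k}(p_j)(y_j-y_{j-1}),\\
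u_j&=u_{j-1}+C_{\rm k}(p_j)\chi_j+D_{\rm k}(p_j)(y_j-y_{j-1}),\\
\dot\xi_j&=A\xi_j+B_{\rm v}\big(\phi_j(q_j)-\phi(q)\big)+B_{\rm u}(u_j-u),\qquad u=u_N .
\end{aligned}\tag{8}
$$

The signal $x+\xi_j$ is the state of a virtual plant with nonlinearity $\phi_j$, driven by the true disturbance. Each virtual plant serves as the target of the next.

### D. Constant storage

**Theorem 3 (Lossless realization).** *Let an LPV model embed $P$. Suppose that a design (3), a matrix $M\succ0$ and numbers $\gamma,\mu>0$ satisfy*

$$2\,\delta e^\top M\,\delta\dot e+\|\delta z\|^2-\gamma^2\|\delta w\|^2\le-\mu\big(\|\delta e\|^2+\|\delta w\|^2\big)\tag{9}$$

*in closed loop, for all $p\in\mathcal P$, $\delta w$ and $\delta e=\mathrm{col}(\delta x,\delta x_{\rm k})$. Then there is a constant matrix $\Theta$ such that the controller*

$$\mathrm{col}(\dot x_{\rm k},u)=\Theta\,\mathrm{col}\big(x_{\rm k},y,q,\phi(q)\big)\tag{10}$$

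*has the order of (3), and any two closed-loop solutions $e=\mathrm{col}(x,x_{\rm k})$ and $\tilde e$ satisfy*

$$\tfrac{d}{dt}\big(\Delta e^\top M\Delta e\big)+\|\Delta z\|^2-\gamma^2\|\Delta w\|^2\le-\tfrac\mu2\big(\|\Delta e\|^2+\|\Delta w\|^2\big).\tag{11}$$

*In particular, the closed loop is incrementally exponentially stable and has incremental gain at most $\gamma$.*

*Proof.* See Appendix D.

**Remark 2.** If $D\phi(q)\in\mathcal P$ holds only on a convex set of values of $q$, the same proof gives (11) while both solutions remain in that set.

## V. Examples

We apply the positive results to the examples of [1], without new numerical synthesis.

### A. Unbalanced disk

Here $q$ is the disk angle, $\phi(q)=\sin q$ and $\mathcal P=[-1,1]$. Theorem 2 applies to every stabilizing design, with $p_0=0$ and $\beta=\kappa=1$.

The design in [1] has constant storage. Any gain that it certifies strictly is therefore achieved, for all pairs of trajectories, by a linear controller with inputs $y$, $q$ and $\sin q$. For constant $w$, (11) makes the flow a contraction, so all solutions converge to one equilibrium. The generalized plant integrates the tracking error, which must vanish there. In the unsaturated model, constant references are thus tracked and constant loads of any size are rejected, without a disturbance observer.

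### B. Duffing oscillator and the example of Scorletti et al.

For the Duffing oscillator, $\phi(q)=q^3$. Remark 2 gives (11) on the design region $|q|\le\sqrt2$.

For the example of [2], a gain of about one is reported in [1] for both the multiplicative and the additive controller structure. This is consistent with Theorem 3. Once $q$ and $\phi(q)$ are available as inputs, multiplying controller states by scheduling variables cannot improve a strict constant-storage bound.

## VI. Conclusion

A stabilizing differential LPV design does not, by itself, imply that any controller has finite incremental gain. With exact measurement of $q$, it does so for bounded nonlinearities with Lipschitz Jacobian, and no weaker growth bound suffices. With constant quadratic storage, the certified gain itself is achieved.

Theorem 1 concerns a single gain valid at all amplitudes. It does not exclude incremental stability or amplitude-dependent bounds. For fixed $\kappa$, the worst-case dependence on $\beta$ lies between the bounds of Theorems 1(b) and 2, and its exact order remains open.

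## Appendix A. Proof of Theorem 1

### 1) The design is stabilizing

In closed loop, the coefficient of $\delta a$ in $\delta\dot b_\sigma$ is

$$\tfrac12(t_1+t_2+t_3-t_1t_2t_3),\qquad t_i=\sigma_ip_i\in[-1,1].$$

This expression is affine in each $t_i$ and equals $\pm1$ at every vertex. Its modulus is therefore at most one.

Hence, in each row of the $(a,b,c,d)$ block of $\mathcal A(p)$, the diagonal entry plus the moduli of the other entries is at most $-\varepsilon$. In each such row, the moduli of the coefficients of $\delta r$ sum to at most 4. It follows that $\mathcal A(p)$ has logarithmic norm at most $-\varepsilon/2$ with respect to

$$\max\big\{\|\mathrm{col}(\delta a,\delta b,\delta c,\delta d)\|_\infty,\ 8\varepsilon^{-1}\|\delta r\|_\infty\big\}.$$

This proves (4).

### 2) Choice of the nonlinearities

For integers $n\ge0$, define

$$s(n)=\big((-1)^n,\ (-1)^{\lfloor n/2\rfloor},\ (-1)^{\lfloor(n+1)/2\rfloor}\big),\qquad \nu=(1,2,2).$$

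Then $s(n)\in\mathcal S$ and $s_i(n+\nu_i)=-s_i(n)$. For $R\ge1$, call $(g,h)$ *$R$-rich* if the following hold.

- We have $g=0$ on $(-\infty,0]$, and $g'=1$ on an interval of length $2R$.
- For every $\ell\in[1,R]$ and integer $N\ge1$, there is $\tau\in\mathbb R^3$ such that

$$s_i(n)\big[h(\tau_i+(n+1)\ell)-h(\tau_i+n\ell)\big]>0.9\,\ell,\qquad i=1,2,3,\quad 0\le n\le N+1.\tag{12}$$

To construct $h$, list all finite triangle waves that start and end at zero, begin by rising, have slopes $\pm1$, and have monotone pieces of a common rational length in $[1,2R]$. Place them on disjoint intervals in $(1,\infty)$, and set the function to zero elsewhere. Convolve with a fixed smooth probability density supported in $[-0.01,0.01]$.

A wave with pieces of length $\ell$ has the sign pattern $s_1$. A wave with pieces of length $2\ell$ has the pattern $s_2$ and, after a shift by $\ell$, the pattern $s_3$. Convolution changes each increment by at most $0.02$. For fixed $N$, a sufficiently close rational length therefore gives (12).

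For $g$, smooth in the same way a saturating ramp of slope one that starts at $1$ and has length $2R+1$. The resulting pair is $R$-rich and gives $\|\phi\|\le10R$.

For part (a), use all rational lengths at least one in $h$. For $g$, use ramps of lengths $1,2,3,\dots$, separated by flat pieces. Place each wave and ramp so far to the right that $|h(t)|,|g(t)|\le\omega(|t|)/4$. This pair is $R$-rich for every $R$, and $\|\phi(q)\|\le\omega(\|q\|)$ because $\phi$ has eleven components. In both constructions, $g''$ and $h''$ are bounded by an absolute constant.

We will prove, with an absolute constant $C$, that

$$(g,h)\text{ is }R\text{-rich and }\gamma\text{ is achieved}\quad\Longrightarrow\quad\log R\le C\log^2(2+\gamma).\tag{13}$$

Part (a) then follows by letting $R\to\infty$, and part (b) by taking $R=\beta/10$.

### 3) Steering by the disturbance

Fix an $R$-rich pair and a control law achieving $\gamma$. By (6), $\|\Delta\dot x\|\le C(\|\Delta z\|+\|\Delta w\|)$. Also, $\|\Delta x(t)\|^2\le2\|\Delta x\|_t\|\Delta\dot x\|_t$. Thus, for $L=C(1+\gamma)\ge1$ with a sufficiently large absolute constant,

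$$\|\Delta x(t)\|,\ \ \|\Delta q(t)\|,\ \ |\Delta\dot a(t)-\Delta w_{\rm a}(t)|,\ \ \|\Delta\dot d(t)\|\ \le\ L\|\Delta w\|_t,\tag{14}$$

where the derivative bounds hold almost everywhere.

**Lemma 1 (Steering).** *Let $w$ be given on $[0,T]$, and let $\bar q$ be Lipschitz on $[T,T']$ with $\bar q(T)=q(T)$. Then $w$ has a continuation with $w_{\rm a}=0$ and $q=\bar q$ on $[T,T']$.*

*Proof.* The vector $q$ does not involve $b$. Hence, for $w_{\rm a}=0$, we have $\dot q=\Xi(x)+w_{\rm r}$ with $\Xi$ globally Lipschitz. We need a fixed point of the map

$$\mathcal T:w_{\rm r}\mapsto\dot{\bar q}-\Xi(x)$$

on $\mathscr L_2[T,T']$, where $x$ is the closed-loop response. By (14), $\|\Delta(\mathcal Tw_{\rm r})(t)\|^2\le K\int_T^t\|\Delta w_{\rm r}\|^2$ for some $K>0$. So $\mathcal T$ is a contraction in the $\mathscr L_2$ norm with weight $e^{-2Kt}$. ∎

Call the terms $g(q'_\sigma)$ *write gates* and the terms $g(q''_\sigma)$ *read gates*. Along a reference solution, a gate is *closed* if its argument is held at $-R$. It is *open* if its argument is held at the centre of the interval on which $g'=1$.

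By (14), every solution whose disturbance is within $R/L$ of the reference disturbance has $g=0$ at the closed gates. At the open gates, it stays on the same affine piece of $g$.

### 4) Amplification

A *pair* consists of two disturbances $w^0,w^1$ on an interval $[0,T]$ that differ only in $w_{\rm a}$. Its *size* is $m=\|w^1-w^0\|_T$ and its *gap* is $G=|a^1(T)-a^0(T)|$. We label the disturbances so that $a^1(T)\ge a^0(T)$. By (14), $G\le Lm$. Put $N=\lceil30(1+\gamma)\rceil$.

**Lemma 2 (Amplification).** *If a pair satisfies $G\ge2N$ and $4L^2m\le R$, then there is a pair with*

$$0<m'\le m,\qquad \frac{G'}{m'}\ge1.17\,\frac Gm,\qquad G'\ge\frac{G}{40N}.$$

*Proof.* *Preparation.* Put $\ell=0.99\,G/N$ and $\ell(t)=e^{-\varepsilon t}\ell$. For $t\in[0,10]$, we have $\ell(t)\in[1,R]$.

Since (12) is strict, a vector $\tau$ that is valid for one length is valid for nearby lengths. By compactness, there is a piecewise constant choice valid for $\ell(t)$ on $[0,10]$. Interpolating its finitely many jumps gives a Lipschitz path $\tau(t)$ that is valid outside a set of measure at most $10^{-3}$.

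Use Lemma 1 to continue $w^0$. During a short interval, close the read gates, open the write gates and move $(q_1,q_2,q_3)$ to $\tau(0)$. Give the same continuation to every $w^\lambda=(1-\lambda)w^0+\lambda w^1$, $\lambda\in[0,1]$. By (14), the interval can be so short that $a^1-a^0\ge N\ell$ at its end.

Call this instant $t=0$. The value $a^\lambda(0)$ is continuous in $\lambda$, so there are $0=\lambda_0<\dots<\lambda_N\le1$ with $a^{\lambda_n}(0)-a^0(0)=n\ell$.

*Writing.* Continue $w^0$ on $[0,10]$ so that the gates keep their settings and $q_i=\tau_i(t)$. Define two solutions for each $n=0,\dots,N$.

- Solution $(n,+)$ has the disturbance $w^{\lambda_n}$ with this same continuation.
- Solution $(n,-)$ has in addition the signal $\nu_i\ell(t)$, on $[0,1]$, in the input of $r_i$ for $i=1,2,3$.

The additional signal has norm at most $3\ell$. All these disturbances are within $m+3\ell\le4Lm\le R/L$ of the reference. Thus the gate settings apply to all of them, and $\dot a=-\varepsilon a$. Consequently,

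$$q_i^{n,+}=\tau_i(t)+n\ell(t),\qquad q_i^{n,-}=\tau_i(t)+\big(n+\nu_i\min\{t,1\}\big)\ell(t).$$

For any signal $f$, write

$$[f]_n=(f^{n+1,+}-f^{n,+})-(f^{n+1,-}-f^{n,-}).$$

With sums over $0\le n<N$, define

$$Y=\sum_n[d_{s(n)}]_n,\qquad H=\sum_n\sum_{i=1}^3s_i(n)[h(q_i)]_n,\qquad U=\sum_n[u]_n .$$

Since $|h'|\le1$, we always have $|H(t)|\le6N\ell(t)$. For $t\ge1$ outside the exceptional set, (12) and $s_i(n+\nu_i)=-s_i(n)$ give $H(t)\ge5.4N\ell(t)$.

The control term telescopes:

$$U=(u^{N,+}-u^{N,-})-(u^{0,+}-u^{0,-}).$$

Since $u$ is a component of $z$, (2) bounds its $\mathscr L_2$ norm by $6\gamma\ell$, independently of $N$.

Solutions $(n,+)$ and $(n,-)$ agree at $t=0$ and have the same offsets $r'_\sigma$. As the write gates are open, $Y$ is the zero-state response of three first-order filters, each with pole $-(1+\varepsilon)$, to the input $\frac12(H-U)$. With $k(t)=t^2e^{-t}/2$,

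$$Y(10)=\tfrac12\int_0^{10}k(10-t)\,e^{-\varepsilon(10-t)}\big(H(t)-U(t)\big)\,dt .$$

We have $0\le k\le1$, $\int_0^\infty k=1$ and $\int_0^9k>0.993$. The times where $H\ge5.4N\ell(t)$ thus carry $k$-weight at least $0.99$, and the others carry at most $0.01$. Applying Cauchy–Schwarz to the control term gives

$$Y(10)\ge e^{-0.01}(2.7\cdot0.99-0.03)N\ell-3\gamma\ell\ge2.5N\ell .$$

For one of the two signs, the numbers

$$G_n=\big|d_{s(n)}^{\,n+1,\pm}(10)-d_{s(n)}^{\,n,\pm}(10)\big|$$

therefore sum to at least $1.25N\ell\ge1.23\,G$. The sizes $m_n=(\lambda_{n+1}-\lambda_n)m$ sum to at most $m$. Hence some $n$ satisfies

$$G_n\ge1.2\,\frac{G\,m_n}{m}+0.03\,\frac GN.\tag{15}$$

*Reading.* Keep the solutions $(n,\pm)$ and $(n+1,\pm)$ for this index and sign. Their disturbances differ only in $w_{\rm a}$, with size $m'=m_n$. At $t=10$, they satisfy $|\Delta d_{s(n)}|=G_n$ and, by (15), $|\Delta a|\le\ell\le34G_n$.

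Take one as the reference and give both the same continuation. During a short interval, open the read gate $s(n)$ and close all other gates. By (14), the changes in $\Delta a$ and $\Delta d$ during this interval can be made arbitrarily small. Hold the gates for ten further time units, during which

$$\Delta\dot d_{s(n)}=-\varepsilon\Delta d_{s(n)},\qquad\Delta\dot a=-(1+\varepsilon)\Delta a+\Delta d_{s(n)}.$$

Since $e^{-0.01}(1-35e^{-10})>0.98$, the final gap satisfies $G'\ge0.98\,G_n$. Together with (15), this proves the lemma. ∎

### 5) Iteration

Let $J=\lceil\log(2L)/\log1.17\rceil$ and $m_0=(40N)^{J+1}$. Suppose that $R\ge4L^2m_0$.

Use Lemma 1 to obtain a reference solution whose read gates are closed on $[1,2]$. Adding the constant $m_0$ to $w_{\rm a}$ on $[1,2]$ gives a pair of size $m_0$ and gap at least $0.99m_0$.

Lemma 2 can now be applied $J$ times, because the sizes do not increase and the gaps remain at least $0.99m_0(40N)^{-J}\ge2N$. The last pair has

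$$G/m\ge0.99\cdot1.17^J>L,$$

which contradicts (14). Hence $R<4L^2(40N)^{J+1}$. Since $\log L$, $\log N$ and $J$ are all $O(\log(2+\gamma))$, this proves (13) and the theorem. ∎

## Appendix B. Proof of Corollary 1

Append the symmetric matrix state

$$\dot W=\mathcal A(p)W+W\mathcal A(p)^\top+I,\qquad W(0)=I,\qquad p=D\phi(q).$$

Its solution is $W(t)=\Phi_p(t,0)\Phi_p(t,0)^\top+\int_0^t\Phi_p(t,s)\Phi_p(t,s)^\top ds$. Let $\mathcal W$ be the set of values reachable under arbitrary $p(\cdot)$. By (4) and the boundedness of $\mathcal A$, both $W$ and $W^{-1}$ are bounded on $\mathcal W$. The set $\mathbb R^{24}\times\mathcal W$ is forward invariant.

Put $V_1=\delta x^\top W^{-1}\delta x$ and $V_2=\operatorname{tr}\big((W^{-1}\delta W)^2\big)$. Using the bound on the second derivatives of $\phi$, differentiation along the differential closed loop gives

$$
\begin{aligned}
\dot V_1&=-\|W^{-1}\delta x\|^2+2\,\delta x^\top W^{-1}B_{\rm w}\delta w,\\
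\dot V_2&\le-2\operatorname{tr}\big(W^{-2}\delta W\,W^{-1}\delta W\big)+C\|\delta x\|\|\delta W\|.
\end{aligned}
$$

The trace is bounded below by a positive multiple of $\|\delta W\|^2$. Also, $\|\delta z\|\le2\|\delta x\|$. By Young's inequality, for small $\eta>0$, a large multiple of $V_1+\eta V_2$ is the required storage.

The extension does not change the map from $(w,u)$ to $z$, so Theorem 1(a) still applies. ∎

## Appendix C. Proof of Theorem 2

We may assume $\kappa>0$, since for linear $\phi$ any small positive value can be used. Constants below depend only on the model and the design. The number $\eta\in(0,1]$ is fixed in step 3, and $C_0,\dots,C_3$ do not depend on it.

### 1) The intermediate nonlinearities

Let $\varrho$ be a smooth probability density on the unit ball. For $r\ge0$, put

$$\phi^r(q)=\int\big(\phi(q-r\zeta)-\phi(-r\zeta)\big)\varrho(\zeta)\,d\zeta .$$

Then $\phi^0=\phi$, and $D\phi^r\in\mathcal P$ by convexity. For some $C_1\ge1$, the Jacobian $D\phi^r$ is $(C_1/r)$-Lipschitz for $r>0$, and

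$$\|\phi^r(q)-\phi^{r'}(q)\|\le C_1|r-r'|,\qquad\|\phi^r(q)-p_0q\|\le2\beta .$$

For $1\le j<N$, set

$$r_j=\frac{\eta}{C_1\kappa}\Big(1+\frac{\eta}{C_1^2}\Big)^{N-1-j},\qquad\phi_j=\phi^{r_j},\qquad\kappa_j=\frac{C_1}{r_j},$$

and put $\kappa_N=\kappa$. Choose the least $N\ge2$ with $r_1\ge2C_1\beta/\eta$. For $1\le j\le N$, the Jacobian $D\phi_j$ is then $\kappa_j$-Lipschitz, and

$$\kappa_j\sup_q\|\phi_j(q)-\phi_{j-1}(q)\|\le\eta.\tag{16}$$

For fixed $\eta$, we have $N=O(\log(2+\beta\kappa))$, which gives the order bound.

### 2) The closed loop is a cascade

The closed loop of (1) and (8) is locally Lipschitz, has linear growth and contains $w$ additively. Its solutions therefore exist for all time. The states $x_j=x+\xi_j$ satisfy

$$\dot x_j=Ax_j+B_{\rm v}\phi_j(q_j)+B_{\rm w}w+B_{\rm u}u_j .$$

Thus $e_0=\mathrm{col}(x_0,\chi_0)$ is the state of the stable linear closed loop with constant scheduling $p_0$.

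For $j\ge1$, put $e_j=\mathrm{col}(x_j-x_{j-1},\chi_j)$. Since $\phi_j(q_j)-\phi_j(q_{j-1})=p_j(q_j-q_{j-1})$,

$$
\begin{aligned}
\dot e_j&=\mathcal A(p_j)e_j+\mathrm{col}\big(B_{\rm v}(\phi_j-\phi_{j-1})(q_{j-1}),\,0\big),\\
u_j-u_{j-1}&=\begin{bmatrix}D_{\rm k}(p_j)C_{\rm y}&C_{\rm k}(p_j)\end{bmatrix}e_j .
\end{aligned}\tag{17}
$$

As $p_j\in\mathcal P$, (4) and (16) give

$$\kappa_j\|e_j(t)\|\le C_0\kappa_je^{-\alpha t}\|e_j(0)\|+C_0\|B_{\rm v}\|\eta/\alpha .$$

With $C_2=1+C_0\|B_{\rm v}\|/\alpha$, it follows that

$$\kappa_j\|e_j(t)\|\le C_2\eta\qquad\text{for }t\ge t_0,\ j\ge1,\tag{18}$$

for some finite $t_0$ independent of $w$. If the controller starts at zero, then $e_j(0)=0$ for $j\ge1$, and we can take $t_0=0$.

### 3) Comparison of two solutions

Choose $t_0$ so that (18) holds for both solutions. We have $\|p_j-\tilde p_j\|\le\kappa_j(\|\Delta q_{j-1}\|+\|\Delta q_j\|)$. Moreover, $\phi_j-\phi_{j-1}$ has Lipschitz constant at most the diameter of $\mathcal P$.

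Subtract the two copies of (17), and use (18) to bound $(\mathcal A(p_j)-\mathcal A(\tilde p_j))\tilde e_j$. This gives

$$\big\|\Delta\dot e_j-\mathcal A(p_j)\Delta e_j\big\|\le C_3\big(\eta\|\Delta e_j\|+\|\Delta x_{j-1}\|\big),$$

and in the same way

$$\|\Delta u_j-\Delta u_{j-1}\|\le C_3\big(\|\Delta e_j\|+\|\Delta x_{j-1}\|\big).$$

Fix $\eta$ so that $C_0C_3\eta\le\alpha/2$. Variation of constants and Gronwall's inequality yield

$$\|\Delta e_j(t)\|\le C_0e^{-\alpha(t-t_0)/2}\|\Delta e_j(t_0)\|+C_0C_3\int_{t_0}^te^{-\alpha(t-s)/2}\|\Delta x_{j-1}(s)\|\,ds.\tag{19}$$

For zero controller initial state, (19) gives $\|\Delta e_j\|_T\le(2C_0C_3/\alpha)\|\Delta x_{j-1}\|_T$. Hence $S_j=\|\Delta x_j\|_T+\|\Delta u_j\|_T$ satisfies $S_j\le C_4S_{j-1}$. The linear stage gives $S_0\le C_4(\|\Delta w\|_T+\|\Delta x(0)\|)$.

Now $(x_N,u_N)=(x,u)$, and $z$ is Lipschitz in $(x,u,w)$. The bound on $N$ therefore proves (7).

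For $\Delta w=0$ and arbitrary initial states, $\Delta e_0$ decays exponentially. By (19) and induction, so does every $\Delta e_j$. ∎

## Appendix D. Proof of Theorem 3

Regard $s=\mathrm{col}(x,x_{\rm k},w,v)$ and $\theta=\mathrm{col}(\dot x_{\rm k},u)$ as independent vectors. Define $\dot x,z,y,q$ by the linear equations in (1).

Let $\theta_p(s)$ be the value of $\theta$ prescribed by (3). It depends on $s$ only through $(x_{\rm k},y)$. By compactness of $\mathcal P$, there is $\eta>0$ such that $\eta\|\theta_p(s)\|^2\le\frac\mu2(\|e\|^2+\|w\|^2)$ for all $p$ and $s$. Consider the quadratic form

$$F(s,\theta)=2e^\top M\dot e+\|z\|^2-\gamma^2\|w\|^2+\tfrac\mu2\big(\|e\|^2+\|w\|^2\big)+\eta\|\theta\|^2 .$$

It does not depend on $p$. By (9),

$$F(s,\theta_p(s))\le0\qquad\text{whenever }v=pq,\ p\in\mathcal P.\tag{20}$$

Let $\Pi s=\mathrm{col}(x_{\rm k},y,q,v)$. A vector $n\in\ker\Pi$ satisfies $v=pq=0$ and $\theta_p(n)=0$. So (9) gives $F(n,0)\le-\frac\mu2\|n\|^2$. Consequently,

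$$\hat F(s,\theta)=\max_{n\in\ker\Pi}F(s+n,\theta)$$

is a finite quadratic form, given by a Schur complement. It depends on $s$ only through $\Pi s$. It is strictly convex in $\theta$, because $\hat F-\eta\|\theta\|^2$ is a maximum of convex functions of $\theta$. Its minimizer is therefore $\theta=\Theta\Pi s$ for a constant matrix $\Theta$.

Suppose that $s$ satisfies $v=pq$ for some $p\in\mathcal P$. Then so does $s+n$ for every $n\in\ker\Pi$, and $\theta_p(s+n)=\theta_p(s)$. By (20),

$$F(s,\Theta\Pi s)\le\hat F(s,\Theta\Pi s)\le\hat F(s,\theta_p(s))\le0 .$$

For two solutions of (1) and (10), we have $\Delta\theta=\Theta\Pi\Delta s$ and $\Delta v=p\,\Delta q$, where

$$p=\int_0^1D\phi(\tilde q+\lambda\Delta q)\,d\lambda\in\mathcal P .$$

Hence $F(\Delta s,\Delta\theta)\le0$, which implies (11). ∎
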